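# Sharp limits on the restart parameter of a conjugate gradient method with a restart direction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Li, Yang and Zhang proved the global convergence of a conjugate gradient method that restarts whenever two successive gradients form an obtuse angle. The restart removes a fixed fraction $\xi\in(0,1)$ of the component of the new gradient along the old one. We determine how far this restriction can be relaxed, for functions bounded below with $L$-Lipschitz gradient, strong Wolfe steps with $\sigma<1/2$, and nonzero search directions. In dimension $n\ge2$, a sequence $\xi_k\in[0,1]$ guarantees $\liminf\|g_k\|=0$ if and only if $\sum_k\sqrt{1-\xi_k}=\infty$. For every such sequence, whether or not the series diverges, iterates confined to a ball of radius $R$ satisfy $\liminf\|g_k\|\le LR\sqrt{\sigma/2}$. Smooth examples with $\xi_k\equiv1$ show that this constant is asymptotically exact as $\sigma\to0$ when $n\ge3$. In the plane the best constant is exactly $\sigma/(1+\sigma)$. For fixed $\xi$ near $1$, the worst-case number of restarts needed to reach a small tolerance grows like $(1-\xi)^{-1/2}$.

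**Keywords:** unconstrained optimization; conjugate gradient method; restart direction; strong Wolfe line search; counterexample; lower bound

**Mathematics Subject Classification:** 65K10, 90C26, 90C60

## 1. Introduction

Consider the unconstrained optimization problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Conjugate gradient methods generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.2}$$

where $g_k=g(x_k)$. Throughout this paper the step-length $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\qquad 0<\delta<\sigma<\tfrac12 .\tag{1.3}$$

Under (1.3), Al-Baali [1] proved convergence for the Fletcher–Reeves parameter $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$. Gilbert and Nocedal [2] extended his theorem to $|\beta_k|\le\beta_k^{FR}$.

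A restart need not use the direction $-g_k$. In 2015, Kou and Dai [3] restarted along

$$-g_k+\xi\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}d_{k-1},$$

and Liu et al. [4] also used the version with $g_{k-1}$ in place of $d_{k-1}$. In 2023, Li, Li, Yang and Zhang [5] combined the latter with a sign test. Their LLYZ method takes, for $k\ge1$,

$$d_k=\begin{cases}-g_k+\beta_kd_{k-1},& g_k^Tg_{k-1}\ge0,\\[1mm] -g_k+\xi_k\dfrac{g_k^Tg_{k-1}}{\|g_{k-1}\|^2}g_{k-1},& g_k^Tg_{k-1}<0,\end{cases}\qquad 
\beta_k=\frac{\|g_k\|^2-\mu_1\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1}}{\|g_{k-1}\|^2+\mu_2|g_k^Td_{k-1}|},\tag{1.4}$$

with $\mu_1\in[0,1]$, $\mu_2>0$ and a constant $\xi_k=\xi\in(0,1)$. They proved that $\liminf\|g_k\|=0$.

The restart damps the component of the gradient that has just changed sign, so it is natural to ask whether that component can be removed completely. For $\xi=1$ the rule is the "gradient surgery" projection of [6], applied to successive gradients. For $\xi>1$ it can give an ascent direction. The analysis of [5] uses a sufficient descent constant $1-\xi$. A direct use of the Zoutendijk condition [7] allows $\xi_k\to1$ provided that $\sum(1-\xi_k)=\infty$. We obtain the following sharper answers, for runs in which no search direction vanishes.

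1. For $n\ge2$, convergence is guaranteed exactly when $\sum\sqrt{1-\xi_k}=\infty$ (Theorems 2.1 and 3.1). Thus $\xi_k=1-k^{-a}$ is safe if and only if $a\le2$.
2. On bounded runs the possible failure has an explicit size. With $R$ the radius of a ball containing the accumulation points, $\liminf\|g_k\|$ is at most $LR\sqrt{\sigma/2}$, and at most $LR\sigma/(1+\sigma)$ in the plane (Theorem 2.2). The planar constant is exact. For $n\ge3$ and the value $\sigma=0.1$ used in [5], the best constant lies between $0.2225$ and $0.2237$ (Theorem 3.2).
3. For the original method with fixed $\xi$, the worst-case number of restarts has the sharp factor $(1-\xi)^{-1/2}$. If the restart points lie in a ball of radius $R$ and the tolerance exceeds $LR\sqrt{\sigma/2}$, the dependence on $1-\xi$ is at most logarithmic (Theorems 4.1 and 4.2).

Cycling examples obtained by prescribing iterates and gradients go back to Powell [8] for the Polak–Ribière–Polyak method, and to Dai [9] for BFGS. Recent examples under strong Wolfe steps concern DFP [10] and BFGS-type methods [11]. We follow this general approach, and use shrinking local corrections as in [10]. Complexity upper bounds for other restarted methods appear in [12, 13]. To our knowledge, none of these works treats the limit $\xi\to1$ in (1.4).

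Section two proves the convergence results. Section three constructs the matching examples. Section four treats a fixed parameter, and section five concludes.

## 2. LLYZ algorithm with a variable parameter and global convergence

**Algorithm: LLYZ with parameters $\xi_k\in[0,1]$**

**Step 0.** Choose $x_0\in\mathbb R^n$, and set $d_0=-g_0$, $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Choose any $\alpha_k$ satisfying (1.3), and set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3.** Increase $k$ by one, compute $d_k$ from (1.4), and return to Step 1.

A *run* is any sequence generated in this way in which $d_k\ne0$ whenever $g_k\neq0$. This proviso is automatic when $\xi_k<1$. We call $k\ge1$ a *restart index* if $g_k^Tg_{k-1}<0$, and a *conjugate index* otherwise. The assumptions are those of [5].

**Assumption.**

(H1) $f$ is bounded below, and $f(x_0)-\inf f\le\Delta$.

(H2) $g$ is $L$-Lipschitz in a neighborhood of $\{x\mid f(x)\le f(x_0)\}$.

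Write $\hat v=v/\|v\|$, $r_k=\|g_k\|$, $\eta_k=1-\xi_k$, and

$$q_k=-\frac{g_k^Td_k}{r_k^2},\qquad t_k=\frac{\|d_k\|^2}{r_k^4},\qquad c_k=-\hat g_k^T\hat d_k,\qquad \sigma_k=\frac{g_{k+1}^Td_k}{|g_k^Td_k|}\in[-\sigma,\sigma].$$

Let $\tau_k$ be the angle between $d_{k-1}$ and $d_k$. At a restart index let $\varphi_k\in[0,\pi/2)$ be the angle between $g_k$ and $-g_{k-1}$. Then

$$\frac{d_k}{r_k}=-\hat g_k-\xi_k\cos\varphi_k\,\hat g_{k-1},\qquad 
\frac{\|d_k\|^2}{r_k^2}=\eta_k^2\cos^2\varphi_k+\sin^2\varphi_k\le\eta_k\cos^2\varphi_k+\sin^2\varphi_k=q_k .\tag{2.1}$$

The first lemma collects standard estimates [1, 2, 5, 7], with constants independent of $\xi_k$.

**Lemma 2.1.** *Under (H2), every index satisfies $0<q_k\le2$ and*

$$f(x_k)-f(x_{k+1})\ge\frac{\delta(1-\sigma)q_k^2}{Lt_k}.\tag{2.2}$$

*At $k=0$ and at restart indices, $t_k\le r_k^{-2}$. At conjugate indices, $0\le\beta_k\le\beta_k^{FR}$ and*

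$$q_k\ge1-2\sigma,\qquad t_k\le(\beta_k/\beta_k^{FR})^2t_{k-1}+3r_k^{-2}.\tag{2.3}$$

*Proof.* At a restart index, (2.1) gives $0<q_k\le1$ and $t_k\le r_k^{-2}$. At a conjugate index, the bounds on $\beta_k$ follow from (1.4), and

$$|q_k-1|=\beta_k|g_k^Td_{k-1}|/r_k^2\le\sigma q_{k-1}.$$

Induction gives the bounds on $q_k$, and expanding $\|d_k\|^2$ gives the bound on $t_k$. Finally,

$$(1-\sigma)|g_k^Td_k|\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2 .$$

Together with the first condition of (1.3), this proves (2.2). □

**Lemma 2.2.** *Assume (H2), let $k$ be a restart index, and put $h_k=c_k^2+\sigma_{k-1}r_{k-1}/r_k$. Then*

$$c_k\ge\sqrt{\eta_k},\qquad \cos\varphi_k\ge1-c_k^2,\qquad L\|x_k-x_{k-1}\|\ge r_{k-1}+r_k\cos\varphi_k .\tag{2.4}$$

*If $h_k<1$, then also*

$$c_k\cos\tau_k\ge(1-h_k)c_{k-1}>0.\tag{2.5}$$

*Proof.* Let $w=\|d_k\|/r_k$. By (2.1), $c_k=q_k/w\ge\sqrt{q_k}\ge w$. Moreover, $q_k\ge\eta_k$ and

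$$\xi_k\cos\varphi_k\ge\xi_k\cos^2\varphi_k=1-q_k\ge1-c_k^2.$$

This proves the first two inequalities in (2.4). The third follows by projecting $g_{k-1}-g_k$ onto $\hat g_{k-1}$. Multiplying the first identity in (2.1) by $\hat d_{k-1}$ gives

$$w\cos\tau_k=\Big(\xi_k\cos\varphi_k-\sigma_{k-1}\frac{r_{k-1}}{r_k}\Big)c_{k-1}\ge(1-h_k)c_{k-1}.$$

When the right side is positive, $w$ may be replaced by $c_k\ge w$. □

By (2.4), a step that triggers a restart cannot be short. Its decrease is therefore linear in $c_k$, whereas (2.2) is quadratic in $c_k$.

**Lemma 2.3.** *Assume (H1), (H2) and $r_k>\varepsilon>0$ for $k<N$. Put*

$$K=\frac{L\Delta}{\varepsilon^2},\qquad C_0=\frac{4}{\delta(1-\sigma)(1-2\sigma)^2}.$$

*The conjugate indices below $N$ form at most $C_0K$ maximal blocks of consecutive integers, and their total number is at most $e^{C_0K}$. Moreover,*

$$\sum_{k:\ k+1<N\text{ is a restart index}}c_k\le K/\delta.\tag{2.6}$$

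*Proof.* By Lemma 2.1, the $j$th index of a block has $t_k\le4j/\varepsilon^2$. A block of length $J$ therefore lowers $f$ by at least

$$\frac{\varepsilon^2}{C_0L}\sum_{j=1}^J\frac1j\ge\frac{\varepsilon^2}{C_0L}\max\{1,\ln(1+J)\}.$$

Summing over the blocks and using $\sum J_i\le\prod(1+J_i)$ proves the first assertion. If $k+1$ is a restart index, (1.3) and (2.4) give

$$f(x_k)-f(x_{k+1})\ge\delta r_kc_k\|x_{k+1}-x_k\|\ge\delta\varepsilon^2c_k/L.$$

Summation proves (2.6). □

In particular, on an infinite run with $\liminf r_k>0$,

$$\text{all large indices are restart indices, and }\sum_kc_k<\infty.\tag{2.7}$$

**Theorem 2.1.** *Assume (H1) and (H2). An infinite run satisfies $\liminf\|g_k\|=0$ if either*

*(i) $\sum_k\sqrt{1-\xi_k}=\infty$, or*

*(ii) $g_{k+1}^Td_k\le0$ for all large $k$.*

*Proof.* Otherwise (2.7) holds. In case (i) this contradicts $c_k\ge\sqrt{\eta_k}$. In case (ii), (2.5) gives $c_k\ge(1-c_k^2)c_{k-1}$ for large $k$. Since $\sum c_k^2<\infty$, the sequence $c_k$ stays away from zero, which again contradicts (2.7). □

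So failure requires steps that end with a positive slope. By (2.5), such steps allow $c_k$ to shrink, while each turn of the path enlarges it. A bounded path with long steps must turn, an observation already used in [2]. The next lemma compares the two effects.

**Lemma 2.4.** *Assume (H2), and let $R>0$ and $\gamma>LR\sqrt{\sigma/2}$. There are $\bar c,\kappa>0$, depending only on $\sigma$ and $\gamma/(LR)$, with the following property. Suppose that $j\ge i+2$, that every $k\in[i,j]$ is a restart index with $r_k\ge\gamma$ and $c_k\le\bar c$, and that $x_i,\dots,x_j$ lie in a ball of radius $R$. Then*

$$c_{j-1}\ge e^{\kappa(j-i-2)-7}c_{i+1}.\tag{2.8}$$

*Proof.* Put the center of the ball at the origin. Choose $s\in(\sigma,1/2)$ and $\underline u$ with

$$u_*:=\sqrt{s/2}<\underline u<\gamma/(LR).$$

Let $y_k=x_k/R$ and $u_k=(1-\bar c^2)r_k/(LR)$. Take $\bar c$ so small that $u_k\ge\underline u$ and $\bar c^2\le(s-\sigma)u_*/2$. For $i<k\le j$, (2.4) gives

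$$u_{k-1}+u_k\le\|y_k-y_{k-1}\|\le2 .\tag{2.9}$$

Hence $u_{k-1}/u_k\ge u_*/2$, and so $h_k\le su_{k-1}/u_k$.

*Step 1: an upper bound on $u_k$.* We claim that $u_k\le\sqrt2-u_*$ for $i<k<j$. Otherwise both edges at $y_k$ are longer than $\sqrt2$, and $\|y_{k+1}-y_{k-1}\|\le2$ forces $\cos\tau_k<0$. By (2.5), $h_k\ge1$, so $u_{k-1}>2u_k$. Then $u_{k-1}+u_k>3(\sqrt2-\frac12)>2$, contrary to (2.9). Consequently, for $i<k<j$,

$$0<z_k:=\frac{s}{1-s}\Big(\frac{u_k}{u_*}-1\Big)\le\bar z:=\frac{2\sqrt s}{1+\sqrt s}<1.$$

Let $I=\{i+2,\dots,j-1\}$. For $k\in I$ put

$$Z_k=\frac{1-su_{k-1}/u_k}{1-s}=1-\frac{u_*}{u_k}(z_{k-1}-z_k)>0 .$$

Then (2.5) applies and yields

$$\ln\frac{c_k}{c_{k-1}}\ge\ln Z_k+\ln\frac{1-s}{\cos\tau_k}.\tag{2.10}$$

*Step 2: the effect of varying gradient norms.* Write $t^+=\max\{t,0\}$. We have

$$\ln Z_k\ge-A(z_{k-1}-z_k)^++B(z_k-z_{k-1})^+$$

with the following constants.

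Case (a) If $s\le0.4$, then $\bar z<0.775$. By convexity, $-\ln(1-t)\le1.93t$ on $[0,\bar z]$. Take $A=1.93$ and $B=0$.

Case (b) If $s>0.4$, then $\bar z<0.8285$ and $-\ln(1-t)\le2.13t$ on $[0,\bar z]$. Also $u_*/u_k\ge\sqrt s/(2-\sqrt s)>0.4$, and $\ln(1+t)\ge t/2$ on $[0,1]$. Take $A=2.13$ and $B=0.2$.

In both cases $\ln Z_k\ge-1.93z_{k-1}+B(z_k-z_{k-1})$. Hence

$$\sum_{k\in I}\ln Z_k\ge-1.93\sum_{k\in I}z_k-3.\tag{2.11}$$

*Step 3: the effect of turning.* We use the polygonal form of the classical inequality between length and total curvature [14]. By (2.9) and summation by parts,

$$2\sum_{k\in I}u_k\le\sum_{k=i+1}^{j-1}\hat d_k^T(y_{k+1}-y_k)\le2+\sum_{k\in I}\|\hat d_k-\hat d_{k-1}\|=2+2\sum_{k\in I}\sin\frac{\tau_k}2 .$$

The convex function $-\ln(1-2t^2)$ lies above its tangent at $u_*$, so

$$\ln\frac{1-s}{\cos\tau_k}\ge\frac{4u_*}{1-s}\Big(\sin\frac{\tau_k}2-u_*\Big).$$

Since $4u_*(u_k-u_*)/(1-s)=2z_k$ and $4u_*/(1-s)<4$, we obtain

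$$\sum_{k\in I}\ln\frac{1-s}{\cos\tau_k}\ge2\sum_{k\in I}z_k-4.\tag{2.12}$$

Now (2.10)–(2.12) give (2.8) with $\kappa=0.07s(\underline u/u_*-1)/(1-s)$. □

**Theorem 2.2.** *Assume (H1) and (H2), and let $\xi_k\in[0,1]$ be arbitrary. If an infinite run is bounded and its accumulation points lie in a closed ball of radius $R$, then*

$$\liminf_{k\to\infty}\|g_k\|\le LR\sqrt{\sigma/2}.\tag{2.13}$$

*If $n=2$, then*

$$\liminf_{k\to\infty}\|g_k\|\le LR\,\frac{\sigma}{1+\sigma}.\tag{2.14}$$

*Proof.* Let $\gamma=\liminf r_k$. We may assume $\gamma>0$, so that (2.7) holds and $c_k\to0$. If (2.13) fails, Lemma 2.4 applies to all late intervals, with a slightly smaller $\gamma$ and a slightly larger $R$. Letting $j\to\infty$ in (2.8) gives a contradiction.

Let $n=2$. Since $c_k\to0$ and $\varphi_k\to0$, we have $|\cos\tau_k|\to1$. Call $k$ a *reversal* if $\cos\tau_k<0$. By (2.5), at a reversal

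$$(1-c_k^2)r_k\le\sigma r_{k-1}.\tag{2.15}$$

If all large indices were reversals, then $r_k\to0$. If none were, then $\tau_k\to0$. As the lengths of the steps are bounded below by (2.4), the run would be unbounded.

Thus infinitely many $k$ are not reversals while $k+1$ is one. Along these indices, $\tau_k\to0$, and $r_k\ge(1-o(1))\gamma/\sigma$ by (2.15). Therefore

$$2R+o(1)\ge\|x_{k+1}-x_{k-1}\|\ge(1-o(1))\frac{r_{k-1}+2r_k+r_{k+1}}L\ge(1-o(1))\frac{2\gamma}{L}\Big(1+\frac1\sigma\Big).$$

This proves (2.14). □

## 3. Counterexamples

We prescribe points $x_k$, values $f_k$ and gradients $g_k$, and then interpolate them by the following theorem of Wells and Le Gruyer.

**Lemma 3.1.** [15, 16] *Let $S\subset\mathbb R^n$, $F:S\to\mathbb R$ and $G:S\to\mathbb R^n$. Suppose that for all $x,y\in S$,*

$$\Big|F(y)-F(x)-\tfrac12(G(x)+G(y))^T(y-x)\Big|\le\frac L4\|y-x\|^2-\frac1{4L}\|G(y)-G(x)\|^2.\tag{3.1}$$

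*Then some $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient satisfies $f=F$ and $\nabla f=G$ on $S$.*

Fix a unit vector $e$, and call $e^\perp$ the horizontal space. Let $1\le k_0\le N\le\infty$. Suppose that numbers $r_k,\varphi_k>0$ are given for $k_0\le k\le N$, and horizontal points $p_k$ for $k_0\le k\le N+1$. Write $p_{k+1}-p_k=l_kb_k$ with $l_k>0$ and $\|b_k\|=1$. For constants $M\ge1$, $\sigma_0<\sigma$ and $\nu>0$, we require the following wherever the terms are defined:

(C1) $r_k,l_k\in[1/M,M]$, $\quad\varphi_k\le\nu$, $\quad\varphi_{k+1}\le M\varphi_k$, $\quad\eta_k\le\nu\varphi_k^2$.

(C2) $\big|1-(\varphi_{k+1}/\varphi_k)\,b_k^Tb_{k+1}\big|\le\sigma_0r_k/r_{k+1}$.

Let $W_k$ be the rotation in the plane of $e$ and $b_k$ given by

$$W_ke=\cos\varphi_k\,e-(-1)^k\sin\varphi_k\,b_k,\qquad W_kb_k=\cos\varphi_k\,b_k+(-1)^k\sin\varphi_k\,e.$$

Starting with $Q_{k_0-1}=I$ and $x_{k_0}=p_{k_0}$, define

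$$Q_k=Q_{k-1}W_k,\qquad g_k=(-1)^kr_kQ_ke,\qquad x_{k+1}-x_k=l_kQ_{k-1}\big(b_k-(-1)^k\eta_k\cot\varphi_k\,e\big).\tag{3.2}$$

For $0\le k<k_0$, with $e'=(-1)^{k_0-1}e$ and a constant $T>0$, put

$$x_k=x_{k_0}+(k_0-k)Te',\qquad g_k=M\sigma^{k-k_0}e'.\tag{3.3}$$

Finally, define the values by

$$f_{k_0}=0,\qquad f_{k+1}=f_k+\tfrac12g_k^T(x_{k+1}-x_k)\quad(0\le k<N).\tag{3.4}$$

For $k_0\le j<k\le N$ put

$$P_{jk}=\|p_k-p_j\|,\qquad E_{jk}=(\varphi_j+\dots+\varphi_k)\operatorname{diam}\{p_j,\dots,p_k\}.$$

In the *uniform straight case*, where $p_k=2kb$ for a unit vector $b$ and $\varphi_k\equiv\varphi$, we use $E_{jk}=\varphi P_{jk}$ instead.

**Lemma 3.2.** *Assume (C1) and (C2), with $\nu$ small enough in terms of $M,\sigma_0,\sigma$. Then the data (3.2)–(3.4) obey (1.3) and (1.4), with nonzero directions and a restart at every $k\ge k_0$. Moreover, for $k_0\le j<k\le N$ and $i\in\{j,k\}$, each of*

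$$x_k-x_j-Q_{j-1}(p_k-p_j),\qquad g_i-(-1)^ir_iQ_{j-1}e,\qquad f_k-f_j,\qquad g_i^T(x_k-x_j)\tag{3.5}$$

*is $O(E_{jk})$, with a constant depending only on $M$.*

*Proof.* For $k<k_0$ there is no restart, and $d_k$ is a negative multiple of $e'$ because $\beta_k\ge0$. Also $|g_{k+1}^Te'|\le\sigma\|g_k\|$, so these steps satisfy the second condition of (1.3).

For $k\ge k_0$, (3.2) gives $\hat g_k=-\cos\varphi_k\,\hat g_{k-1}-\sin\varphi_k\,Q_{k-1}b_k$. Thus $k$ is a restart index, and by (2.1),

$$d_k=r_kQ_{k-1}\big(\sin\varphi_k\,b_k-(-1)^k\eta_k\cos\varphi_k\,e\big).$$

This is a positive multiple of $x_{k+1}-x_k$. Put

$$\omega_k=\sin\varphi_k+\eta_k\cot\varphi_k\cos\varphi_k=(1+O(\nu))\varphi_k.$$

Direct multiplication gives

$$g_k^T(x_{k+1}-x_k)=-r_kl_k\omega_k,$$

$$g_{k+1}^T(x_{k+1}-x_k)=r_{k+1}l_k\big(\omega_k\cos\varphi_{k+1}-\xi_k\cos\varphi_k\sin\varphi_{k+1}\,b_k^Tb_{k+1}\big).$$

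Hence

$$\sigma_k=\frac{r_{k+1}}{r_k}\Big(1-\frac{\varphi_{k+1}}{\varphi_k}b_k^Tb_{k+1}\Big)+O(\nu),\tag{3.6}$$

and $|\sigma_k|<\sigma$ by (C2). The first condition of (1.3) follows for every $k$ from (3.4) and $\delta<1/2$.

To estimate (3.5), use $\|Q_i-Q_{i-1}\|\le\varphi_i$, $\eta_i\cot\varphi_i\le\nu\varphi_i$, $\operatorname{diam}\{p_j,\dots,p_k\}\ge1/M$, and

$$\sum_{i=j}^{k-1}Q_{i-1}(p_{i+1}-p_i)=Q_{j-1}(p_k-p_j)+\sum_{i=j}^{k-2}(Q_i-Q_{i-1})(p_k-p_{i+1}).$$

These show that the first expression is $O(E_{jk})$. The second and third are $O(\varphi_j+\dots+\varphi_k)$. The fourth estimate follows because $e\perp p_k-p_j$.

In the uniform straight case, $W_{i+1}=W_i^{-1}$, so $\|Q_i-Q_{j-1}\|\le\varphi$ for all $i$. The second expression is then $O(\varphi)$, and the others are $O(\varphi P_{jk})$. □

**Lemma 3.3.** *Let $0<L_0<L$. Assume (C1), (C2), $\Phi:=\sum_{k=k_0}^N\varphi_k<\infty$, and*

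(C3) $\ |(-1)^jr_j-(-1)^kr_k|\le L_0P_{jk}\ $ *and* $\ E_{jk}\le\nu\min\{P_{jk},P_{jk}^2\}\ $ *for* $k_0\le j<k\le N$.

*Let $\nu$ be small enough in terms of $M,\sigma_0,\sigma,L_0,L$. Then, for a suitable $T$, the data with $k\le N$ are interpolated by a function $f$ with $L$-Lipschitz gradient and $\sup|f|\le C(1+\Phi)$. Here $C$ depends only on those five constants and $k_0$.*

*Proof.* For $k_0\le j<k\le N$, Lemma 3.2 gives

$$\|x_k-x_j\|=(1+O(\nu))P_{jk},\qquad\|g_k-g_j\|\le(L_0+O(\nu))P_{jk},$$

and the left side of (3.1) is $O(\nu)P_{jk}^2$. So (3.1) holds for these pairs when $\nu$ is small.

For $k>k_0$, the vector $x_k-x_{k_0}$ makes an angle $O(\nu)$ with the horizontal space. Hence any pair involving a point of (3.3) is at distance $D\ge T/2$. For such a pair the left side of (3.1) is $O(D)$ and the right side is $LD^2/4-O(1)$, with constants that may depend on $k_0$ but not on $T$. A large $T$ handles these pairs.

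All gradients are now $O(1)$, and all values are $O(1+\Phi)$. Prescribe value zero and gradient zero at every point whose distance from the data points is at least $C'\sqrt{1+\Phi}$. For large $C'$, (3.1) still holds, so Lemma 3.1 gives $f$. Taylor's inequality around the data points bounds $|f|$ on the remaining set. □

For bounded examples we use the vertices

$$v_k=\big(\cos(k\pi/m),\ \sin(k\pi/m)\big)\tag{3.7}$$

of a regular $2m$-gon in a horizontal plane. Different visits to one vertex have different function values, so they must be kept apart. We place them on a Cantor set, an idea taken from Whitney's example [17].

**Lemma 3.4.** *Let $n\ge4$, $m\ge3$ and $\zeta>0$. Let $J\subset(0,\infty)$ be a compact interval on which $|1-t\cos(\pi/m)|<\sigma$. There is $\nu'>0$, independent of $k_0$ and $N$, with the following property. If*

$$\varphi_{k+1}/\varphi_k\in J,\qquad\eta_k\le\nu'\varphi_k^2,\qquad\Phi=\sum_{k=k_0}^N\varphi_k\le\nu',$$

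*then some bounded $f$ with $(1+\zeta)$-Lipschitz gradient has a run with*

$$\|x_k\|\le1+\zeta,\qquad\|g_k\|=\sin\frac{\pi}{2m}\qquad(k_0\le k\le N),$$

*and larger gradients for $k<k_0$. If $k_0=1$, then $\sup|f|$ is bounded in terms of $m,\zeta,J,\sigma$.*

*Proof.* Identify the eight octal digits with $\{0,1\}^3$, regarded as horizontal vectors. For $t\in[0,1)$ with digits $\epsilon_1,\epsilon_2,\dots$, put $H(t)=\sum_i(2/5)^i\epsilon_i$, so that $\|H(t)\|\le2$. If $t$ and $t'$ first differ in digit $i$, then $|t-t'|\le8^{1-i}$ and $\|H(t)-H(t')\|\ge\frac13(2/5)^i$. Hence

$$\|H(t)-H(t')\|^2\ge|t-t'|/72.\tag{3.8}$$

Put $S_k=\sum_{i=k}^N\varphi_i$, $r_k=\sin(\pi/2m)$ and $p_k=v_k+aH(S_k/2\Phi)$. Distinct vertices are at distance at least $2r_k$, and equal vertices have indices of equal parity. For a small fixed $a>0$, the first inequality of (C3) therefore holds with $L_0=1+\zeta/2$. Condition (C2) and the bounds involving $M$ in (C1) also hold, for fixed $\sigma_0<\sigma$ and $M$. Take $\nu$ from Lemma 3.3 with $L=1+\zeta$, and let $\nu'\le\nu$.

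It remains to check the second inequality of (C3). We have $E_{jk}\le3\min\{\Phi,(1+M)(S_j-S_k)\}$. If $v_j\ne v_k$, then $P_{jk}$ is bounded below. If $v_j=v_k$, then (3.8) gives

$$1\ge P_{jk}^2\ge\frac{a^2(S_j-S_k)}{144\,\Phi}.$$

In both cases the inequality holds once $\nu'$ is small. Lemma 3.3 supplies $f$, and (3.5) gives $\|x_k\|\le1+2a+O(\Phi)\le1+\zeta$. □

We can now show that the series in Theorem 2.1 cannot be improved.

**Theorem 3.1.** *Let $\xi_k\in[0,1]$ be any sequence with $\sum_k\sqrt{1-\xi_k}<\infty$.*

*(i) If $n\ge2$, some bounded function with Lipschitz gradient has an infinite run with $\|g_k\|\ge1$ for all $k$.*

*(ii) Let $n\ge4$, $\zeta>0$, and let $m$ be a positive integer with $1-\cos(\pi/m)<\sigma$. Some coercive function with $(1+\zeta)$-Lipschitz gradient has an infinite run with $\|x_k\|\le1+\zeta$ and $\|g_k\|=\sin(\pi/2m)$ for all large $k$.*

*Proof.* For $\rho\in(0,1)$ and $\nu>0$ define

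$$\varphi_k=\nu^{-1/2}\sum_{j\ge k_0}\rho^{|k-j|}\big(\sqrt{\eta_j}+2^{-j}\big),\qquad k\ge k_0 .$$

Then $\eta_k\le\nu\varphi_k^2$ and $\rho\le\varphi_{k+1}/\varphi_k\le1/\rho$. Also $\Phi\to0$ as $k_0\to\infty$.

Case (i) Take $p_k=2kb$ for a horizontal unit vector $b$, $r_k=1$ and $\rho=(1+\sigma/2)^{-1}$. For large $k_0$, (C1)–(C3) hold with $M=2$, $\sigma_0=\sigma/2$ and $L_0=1$. Apply Lemma 3.3 with $L=2$.

Case (ii) Take $\rho$ so close to $1$ that Lemma 3.4 applies to $J=[\rho,1/\rho]$ and $\zeta/2$. Use its $\nu'$ in place of $\nu$, and take $k_0$ large. Then add $\frac\zeta4\operatorname{dist}(x,\mathcal B)^2$ to the resulting function, where $\mathcal B$ is a ball containing the whole run. □

For the full projection, the examples can be made smooth and of the lowest possible dimension for each constant. In the polygonal example the line search passes over no local maximum after the first step.

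**Theorem 3.2.** *Let $\xi_k\equiv1$ and $\zeta>0$. In each case below, there is a coercive $f\in C^\infty(\mathbb R^n)$ with $(1+\zeta)$-Lipschitz gradient and a bounded infinite run with the stated properties.*

*(i) For $n\ge2$ and $0<\gamma<\sigma/(1+\sigma)$: the run has three accumulation points, all in the closed unit ball, and $\liminf\|g_k\|=\gamma$.*

*(ii) For $n\ge3$ and a positive integer $m$ with $1-\cos(\pi/m)<\sigma$: the accumulation points are the vertices (3.7). For every $k\ge1$, $\|g_k\|=\sin(\pi/2m)$ and $f$ is strictly convex on the segment $[x_k,x_{k+1}]$.*

*Proof.* Take $k_0=1$, $N=\infty$ and a small $a>0$.

Case (i) On a horizontal axis put $v_k=\cos(k\pi/2)$ and $p_k=v_k+a/k$. Choose $\rho\in(0,1)$ with $(1+\rho)\gamma/(1-\gamma)<\sigma$, and set

$$(r_k,\varphi_{k+1})=\begin{cases}(\gamma,\ \varphi_k),&k\text{ even},\\(1-\gamma,\ \rho\varphi_k),&k\text{ odd}.\end{cases}$$

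Since $b_k^Tb_{k+1}=(-1)^k$, (C2) holds for some $\sigma_0<\sigma$.

Case (ii) With $v_k$ from (3.7), put $p_k=(1+a/k)v_k$, $r_k=\sin(\pi/2m)$ and $\varphi_{k+1}=\rho\varphi_k$. Here $\rho\in(0,1)$ satisfies $1-\rho\cos(\pi/m)<\sigma$. For small $a$, (C2) holds.

In both cases Lemma 3.2 applies when $\varphi_1$ is small. In case (ii), (3.6) also gives $0<\sigma_k<\sigma$.

Put $\theta_k=\varphi_1\rho^{k/2}$. By (3.5), $Q_k$ has a limit $Q$, and the sequences $Q_k$, $x_k-Qp_k$ and $f_k$ converge with error $O(\theta_k)$. The algorithm is invariant under rigid motions and under adding a constant to $f$. We may therefore assume that, for $k\ge1$,

$$x_k=p_k+O(\theta_k),\qquad g_k=(-1)^kr_ke+O(\theta_k),\qquad f_k=O(\theta_k).\tag{3.9}$$

Likewise $(x_0,g_0,f_0)=\big(p_1+Te,\ Me/\sigma,\ MT/(2\sigma)\big)+O(\varphi_1)$. The constants may depend on $a$ and $T$, and $\varphi_1$ will be chosen last.

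*A background function.* Prescribe the function $(-1)^kr_k\,e^Tx$ on the ball of radius $3a$ around each vertex $v_k$. Prescribe $(M/\sigma)(e^Tx\mp T/2)$ on the unit balls around $p_1\pm Te$, and zero outside a much larger ball $\mathcal B$ centered at the origin. In both cases

$$|(-1)^jr_j-(-1)^kr_k|\le\|v_j-v_k\|.$$

Between two vertex balls the left side of (3.1) is $O(a)$. Thus (3.1) holds with $L=1+\zeta/3$ when $a$ is small and $T$ and $\mathcal B$ are large.

Extend by Lemma 3.1, take the odd part in the coordinate $e^Tx$, and convolve with a smooth radial probability kernel of radius $a$. These operations preserve the Lipschitz bound, and they preserve the affine pieces on balls whose radii are smaller by $a$. Add a smooth coercive function that vanishes on $\mathcal B$ and has Hessian norm at most $\zeta/3$. The result $F$ is smooth, coercive and independent of $\varphi_1$, and it vanishes on $\mathcal B\cap e^\perp$.

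*Corrections at the iterates.* For a small fixed $c>0$ and small $\varphi_1$, the balls of radius $c/(k+1)^2$ around the $x_k$ are disjoint, and $F$ is affine on each of them. On the $k$th ball add $\Pi_k-F$, multiplied by a rescaled smooth cutoff equal to one on the ball of half the radius. Here $\Pi_k$ is a polynomial with value $f_k$ and gradient $g_k$ at $x_k$.

In case (i), and for $k=0$, take $\Pi_k$ affine. By (3.9), the coefficients of $\Pi_k-F$ are $O(\theta_k)$.

In case (ii) we also require, for $k\ge1$ and $t\in[0,1]$,

$$f\big(x_k+t(x_{k+1}-x_k)\big)=f_k+|g_k^T(x_{k+1}-x_k)|\,\Big(-t+\frac{t^2}2+\sigma_k(t^3-t^2)\Big).\tag{3.10}$$

This cubic matches the data at both ends. It is strictly convex, because $1+\sigma_k(6t-2)\ge1-2\sigma>0$. For $k\ge2$ the two segments at $x_k$ meet at an angle bounded away from $0$ and $\pi$. Using them as coordinate axes, add quadratic and cubic terms of size $O(\theta_k)$ to the affine $\Pi_k$ so that it agrees with (3.10) on both. At $x_1$ only the outgoing segment is used.

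*Corrections along the segments in case (ii).* Consider the planar norm whose unit ball is the $2m$-gon. On $[p_k,p_{k+1}]$ it takes values in $[1+a/(k+1),1+a/k]$. By (3.9), the distance from the $k$th segment to all nonadjacent ones is therefore at least a constant times $k^{-2}$.

The remaining error in (3.10) vanishes within a constant times $k^{-2}$ of the endpoints. Its $j$th derivative is $O(\theta_kk^{2j})$, since $F$ vanishes on $\mathcal B\cap e^\perp$. Extend this error constantly in the normal directions, cut it off in a tube of radius $c'k^{-2}$, and subtract it. For small $c'$, the support meets no other segment with index at least one, and no iterate.

In both cases the $k$th correction has $C^j$ norm $O(\theta_k(k+1)^{2j})$ for each fixed $j$. The sum of the corrections thus converges in every $C^j$ norm, and its Hessian is $O(\varphi_1)$. For small $\varphi_1$ that Hessian has norm at most $\zeta/3$, which completes the proof. □

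Let $\Gamma_n(\sigma)$ be the supremum of $\liminf\|g_k\|/(LR)$ over all functions, sequences $\xi_k$, runs and radii $R>0$ allowed in Theorem 2.2.

**Corollary 3.1.** *Let $m$ be the least positive integer with $1-\cos(\pi/m)<\sigma$. Then*

$$\Gamma_2(\sigma)=\frac{\sigma}{1+\sigma},\qquad \Big(1-\frac1m\Big)\sqrt{\frac\sigma2}\le\sin\frac\pi{2m}\le\Gamma_n(\sigma)\le\sqrt{\frac\sigma2}\quad(n\ge3).$$

*Proof.* Combine Theorems 2.2 and 3.2, and let $\zeta\to0$. The minimality of $m$ and the concavity of the sine give $\sqrt{\sigma/2}\le\sin\frac{\pi}{2(m-1)}\le\frac m{m-1}\sin\frac\pi{2m}$. □

For $\sigma=0.1$ we have $m=7$, so the example cycles around a regular 14-gon. This gives $0.2225<\Gamma_n(0.1)<0.2237$ for $n\ge3$, while $\Gamma_2(0.1)=1/11$.

## 4. Iteration complexity for a fixed parameter

We return to the algorithm of [5], with $\xi_k=\xi\in(0,1)$ and $\eta=1-\xi$. Let $N_\varepsilon$ be the first index with $\|g_k\|\le\varepsilon$, and recall that $K=L\Delta/\varepsilon^2$. Positive rescalings of $x$ and $f$ map runs to runs, and leave $K$ and $\varepsilon/(LR)$ unchanged.

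**Theorem 4.1.** *(i) Under (H1) and (H2), at most $1+C_0K+K/(\delta\sqrt{1-\xi})$ restarts occur before $N_\varepsilon$. If $n=2$ and $\mu_1>0$, then*

$$N_\varepsilon\le2+\frac{C\,L\Delta}{\varepsilon^2\sqrt{1-\xi}},$$

*where $C$ depends only on $\delta,\sigma,\mu_1$.*

*(ii) There are $c,\eta_0,K_0>0$, depending only on $\sigma$, with the following property. If $n\ge2$, $1-\xi\le\eta_0$ and $K\ge K_0$, then some function satisfying (H1) and (H2) has a run with at least*

$$\frac{c\,L\Delta}{\varepsilon^2\sqrt{1-\xi}}$$

*restarts before $N_\varepsilon$.*

*Proof.* (i) A restart index below $N_\varepsilon-1$ is followed either by another restart index or by a new block of conjugate indices. The first bound follows from Lemma 2.3 and $c_k\ge\sqrt\eta$.

Let $n=2$, and let $k<N_\varepsilon$ be a conjugate index with $t_{k-1}\ge16/\varepsilon^2$. Then

$$|g_k^T\hat d_{k-1}|\le|g_{k-1}^T\hat d_{k-1}|=q_{k-1}/\sqrt{t_{k-1}}\le\varepsilon/2.$$

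Both gradients therefore lie within an angle $\pi/6$ of the line $d_{k-1}^\perp$. The angle between them is at most $\pi/3$ or at least $2\pi/3$, and the sign test excludes the second possibility. Hence $\beta_k\le(1-\mu_1/2)\beta_k^{FR}$.

By (2.3) and induction, $t_k\le\max\{19,6/\mu_1\}/\varepsilon^2$ for all $k<N_\varepsilon$. Now (2.2) bounds the number of conjugate indices by a constant times $K$.

(ii) Use the uniform straight case with

$$k_0=1,\quad r_k=1,\quad M=2,\quad\sigma_0=0,\quad L_0=1,\quad L=2,\quad\varphi=\sqrt{\eta/\nu}.$$

Conditions (C1)–(C3) hold for every finite $N$ if $\eta\le\nu^3$. Lemma 3.3 gives a run with $N$ restarts, gradient norms at least $1$, and $f(x_0)-\inf f\le2C(1+N\varphi)$. Take the tolerance $1/2$ and $N=\lfloor c'K/\varphi\rfloor$. For small $c'$ and large $K_0$, we have $16C(1+N\varphi)\le K$. Rescaling to the given $L$ and $\varepsilon$ proves the claim. □

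The constant of Theorem 2.2 also appears for fixed $\xi$, as a threshold on the tolerance. Fix $L,R,\Delta,\varepsilon>0$. Let $\mathcal N(\xi)$ be the largest $N$ for which some run, on a function satisfying (H1) and (H2), has these two properties:

- $\|g_k\|>\varepsilon$ for all $k<N$;
- the points $x_k$ at restart indices $k<N$ lie in a ball of radius $R$.

**Theorem 4.2.** *Let $n\ge4$, let $m$ be as in Corollary 3.1, and let $\Delta$ be large enough in terms of $L,R,\varepsilon,\sigma$. As $\xi\uparrow1$ with all other data fixed,*

$$\mathcal N(\xi)=\begin{cases}\Theta\big((1-\xi)^{-1/2}\big),&\text{if }\ \varepsilon<LR\sin\dfrac{\pi}{2m},\\[2mm]\Theta\Big(\ln\dfrac1{1-\xi}\Big),&\text{if }\ LR\sqrt{\sigma/2}<\varepsilon<LR/2 .\end{cases}$$

*Proof.* Case (i) Let $\varepsilon<LR\sin(\pi/2m)$. The upper bound follows from Lemma 2.3 and Theorem 4.1(i). For the lower bound, apply Lemma 3.4 with

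$$k_0=1,\qquad J=\{1\},\qquad\varphi_k=\sqrt{\eta/\nu'},\qquad N=\lfloor\nu'/\varphi_1\rfloor.$$

After rescaling to the given $L$ and $R$, the gradient norms are at least $LR\sin(\pi/2m)/(1+\zeta)^2$. This exceeds $\varepsilon$ for small $\zeta$. The bound on $\sup|f|$ does not depend on $\xi$.

Case (ii) Let $LR\sqrt{\sigma/2}<\varepsilon<LR/2$. Take $\bar c$ and $\kappa$ from Lemma 2.4 with $\gamma=\varepsilon$. Call $k<N$ exceptional if $k\in\{0,N-1\}$, if $k$ or $k+1$ is a conjugate index, or if $c_k>\bar c$. By Lemma 2.3, the number of exceptional indices is at most $2+2e^{C_0K}+K/(\delta\bar c)$, independently of $\xi$.

On each interval $[i,j]$ of the remaining indices with $j\ge i+2$, (2.8) and (2.4) give

$$1\ge e^{\kappa(j-i-2)-7}\sqrt\eta.$$

Hence $N=O(\ln(1/\eta))$.

For the lower bound, apply Lemma 3.4 to the hexagon, with $k_0=1$, $J=\{2\}$ and $\varphi_k=2^k\sqrt{\eta/\nu'}$. The condition $\Phi\le\nu'$ allows $N=\frac12\log_2(1/\eta)-O(1)$. The gradient norms are at least $1/2$, and we rescale as before. □

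**Remark 4.1.** The examples in Theorems 3.2(ii), 4.1(ii) and 4.2 restart at every constructed index $k\ge1$, with $|g_k^Tg_{k-1}|\ge\cos\varphi_k\|g_k\|^2$. They therefore do not depend on the formula for $\beta_k$. They also apply if the sign test is replaced by Powell's test $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$ [18].

## 5. Conclusions

Under (H1), (H2) and (1.3), and for nonzero directions, the convergence theorem of [5] extends in dimension $n\ge2$ to exactly those sequences $\xi_k\in[0,1]$ with $\sum\sqrt{1-\xi_k}=\infty$. Beyond that range, failure requires steps that end with a positive slope. On bounded runs, $\liminf\|g_k\|$ is then at most $LR\sqrt{\sigma/2}$, and at most $LR\sigma/(1+\sigma)$ in the plane. For fixed $\xi$ near $1$, the same mechanism produces the factor $(1-\xi)^{-1/2}$ in the worst-case number of restarts. These are worst-case statements over all admissible step-lengths. They do not bear on the performance of the small value $\xi=0.05$ tested in [5].

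Two questions remain open. One is the exact value of $\Gamma_n(\sigma)$ for $n\ge3$ within the interval of Corollary 3.1. The other is whether the series condition remains necessary in dimensions two and three when the level set is required to be bounded.
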